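\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{One Unknown Variance and the Sample Complexity of Uniform Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mixture of $k$ Gaussians on the line with equal weights and unit variance can be learned from about $\epsilon^{-2k}$ samples. We ask whether this bound survives when the common variance is not given.

It does not. For every $k\geq 5$ we show that the sample complexity becomes $\epsilon^{-(4k-8)}$, up to constants depending on $k$. A single extra parameter therefore nearly doubles the exponent. The hard mixtures have their means near Chebyshev points, where the squared pair correlation factors are the values of a quartic polynomial. No example is worse, because $2k-4$ moments always determine the mixture.

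We also find the sample complexity in every dimension $d$ when the common covariance is unknown. The term that grows with $d$ has exponent $O(\log k)$, compared with $4k$ for unknown weights.
\end{abstract}

\section{Introduction}

A \emph{uniform} Gaussian mixture with a common covariance is a distribution
\begin{equation}
\label{model}
\Gamma=\frac1k\sum_{i=1}^k\cN(\mu_i,\Sigma).
\end{equation}
For example, $k$ equally bright point sources seen through one blurring instrument produce data of this kind. If the instrument has been calibrated, then $\Sigma$ is known. Otherwise it has to be learned together with the means, and this paper determines how many samples that takes.

Let $\cU_{k,d}$ be the set of mixtures \eqref{model} on $\R^d$ with $|\mu_i|\leq1$ and $\frac12I\preceq\Sigma\preceq2I$. Means may coincide. We compare two lists of $k$ points by
\[
W(x,y)=\min_{\pi}\max_i|x_i-y_{\pi(i)}|,
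\]
where $\pi$ runs over all permutations.

\begin{defn}
An estimate $(\hat\mu,\hat\Sigma)$ has \emph{$\epsilon$-precision} if $W(\mu,\hat\mu)<\epsilon$ and $\|\Sigma-\hat\Sigma\|<\epsilon$ in spectral norm.
\end{defn}

\subsection{Main Contribution}

\begin{defn}[Sample Complexity]
We write $n_{k,d}(\epsilon,\delta)$ for the least $n$ such that some estimator, given $n$ independent samples from any $\Gamma\in\cU_{k,d}$, has $\epsilon$-precision with probability at least $1-\delta$.
\end{defn}

For $d=1$ and variance known to be $1$, Aryan \cite{Ar} bounds the number of samples by a multiple of $\epsilon^{-2}\max_m\cP(\mu_m)^{-2}$, where
\[
\cP(\mu_m)=\prod_{j\neq m}|\mu_m-\mu_j|
\]
is the \emph{pair correlation factor} (PCF). In the worst case this is $\epsilon^{-2k}$. That paper suggests that its bounds should extend to broader models, and that each unknown parameter costs one factor of $\epsilon^{-2}$.

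We consider the smallest such extension: \emph{what is the cost of not knowing the common variance?} Counting parameters predicts the exponent $2k+2$. We construct mixtures that force the exponent $4k-8$, and we prove a matching upper bound.

\medskip
\noindent\textbf{Outline of the Paper.} We recall earlier work in \S1.2 and state the main theorems in \S1.3. Section 2 compares them with the known bounds, states the result in higher dimension, and sketches the proof. Section 3 relates the problem to the PCF, and Section 4 constructs the hard mixtures. Sections 5 and 6 show that they are extremal. Section 7 passes from moments to samples.

\subsection{Historical Background}

The method of moments for mixtures goes back to Pearson \cite{Pe}, and Hardt and Price \cite{HP} found its sharp form for two components. For $k$ components with unknown weights and a known variance, the optimal exponent is $4k-2$ \cite{HK,WY}. If the common variance is unknown as well, $2k$ moments identify the mixture \cite{Li}, and Wu and Yang \cite{WY} showed that the exponent is $4k$. Bui \cite{Bui} extended this to high dimension, and Nguyen, Le, Rinaldo and Ho \cite{NLRH} determined its dependence on the separation. These rates are stated in Wasserstein distance, which for uniform mixtures is within a factor $k$ of $W$.

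For equal weights and known variance, the sharp exponent $2k$ and its local refinements were established by Hundrieser, Manole, Litskevich and Munk \cite{HMLM}. For equal weights and unknown variance, the only sharp result we know is for $k=2$, where the exponent is $8$ (Feller et al.\ \cite{Fe}; see also \cite{MH}). Lindberg, Am\'endola and Rodriguez \cite{LAR} study the first $k+1$ moment equations of this model for generic data, which does not address the worst case.

\subsection{An unknown variance and sample complexity}

Put
\[
N_1=2,\qquad N_2=N_3=4,\qquad N_4=6,\qquad N_k=2k-4\quad(k\geq5).
\]
Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $k$.

\begin{theorem}
\label{main}
Let $k\geq2$. For $\delta\leq1/10$ and $\epsilon$ small enough in terms of $k$,
\[
n_{k,1}(\epsilon,\delta)\asymp\epsilon^{-2N_k}\log(1/\delta).
\]
In particular, the exponent is $4k-8$ for every $k\geq5$. The lower bound holds even if only the means are to be estimated.
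\end{theorem}

This rests on an exact count of moments. We write $M_j(\Gamma)$ for the $j$-th moment of $\Gamma$.

\begin{theorem}
\label{moments}
Let $k\geq2$ and $N=N_k$.
\begin{enumerate}
\item[(a)] There are two mixtures in $\cU_{k,1}$, with different means and different variances, whose first $N-1$ moments agree.
\item[(b)] If $\Gamma,\Gamma'\in\cU_{k,1}$ have means $\mu,\mu'$ and component variances $v,v'$, then
\[
W(\mu,\mu')+|v-v'|^{1/2}\leq C\max_{j\leq N}|M_j(\Gamma)-M_j(\Gamma')|^{1/N}.
\]
\end{enumerate}
\end{theorem}

\begin{Rem}
Our constants come from compactness arguments and are not explicit in $k$. The results concern samples, and we make no claim about running time.
\end{Rem}

\section{Comparison with Prior Work}

For $k\geq5$, the exponent of $1/\epsilon$ on the line is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & known variance & unknown common variance\\ \hline
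unknown weights & $4k-2$ \ \cite{HK,WY} & $4k$ \ \cite{WY}\\
equal weights & $2k$ \ \cite{Ar,HMLM} & $\mathbf{4k-8}$ \ (Theorem \ref{main})
\end{tabular}
\end{center}
The earlier results place the last entry between $2k$ and $4k$, and Theorem \ref{main} improves both bounds. Equal weights lower the exponent by $2k-2$ when the variance is known. They lower it by only $8$ when it is not.

\subsection{The limits of the PCF bound}

Corollary 2 of \cite{Ar} treats mixtures of mean zero whose means are more than $\epsilon$ apart. It reaches accuracy $\epsilon/100$ from about $\epsilon^{-2k}$ samples. An uncertainty of $\epsilon^2$ in the variance is enough to defeat this bound.

\begin{corollary}
\label{cor}
Let $k\geq5$, $\delta\le 1/10$, and let $\epsilon$ be small. There are $\Gamma,\Gamma'\in\cU_{k,1}$ with component variances $1$ and $1+\epsilon^2$ and the following properties. Both have mean zero, they have the same total variance, and in each of them all gaps between means exceed $\epsilon$. Any estimator that finds the means of each to within $\epsilon/6$, with probability $1-\delta$, uses at least
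\[
c\,\epsilon^{-(4k-8)}\log(1/\delta)
\]
samples.
\end{corollary}

Every PCF of these two mixtures is at least $\epsilon^{k-1}$. So a bound of the form $C\epsilon^{-2}\max_m\cP(\mu_m)^{-a}$ can hold with unknown variance only if $a\geq4-6/(k-1)$, whereas $a=2$ for known variance. The prediction $2k+2$ from counting parameters is too small for every $k\geq6$.

\subsection{Higher Dimension}

Let $S_k$ be the least $S$ such that no uniform distribution on $k$ real points, repetitions allowed, shares its first $S$ moments with $\cN(0,1)$.

\begin{theorem}
\label{highd}
Let $k\geq2$. Then $4\leq S_k\leq\min(N_k,\,4\lceil\log_2k\rceil)$. For all $d\geq1$, $\delta\leq1/10$, and $\epsilon$ small enough in terms of $k$,
\[
n_{k,d}(\epsilon,\delta)\asymp\epsilon^{-2N_k}\log(1/\delta)+d\,\epsilon^{-2S_k}.
\]
\end{theorem}

For unknown weights, Bui \cite{Bui} showed that $d\,\epsilon^{-4k}$ samples are necessary and sufficient. Equal weights thus keep a large advantage in the term that involves the dimension.

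\begin{Rem}
It matters that $\Sigma$ need not be spherical. If $d=2$ and $\Sigma=vI$, identify $\R^2$ with $\mathbb C$. Then $\E X^j=\frac1k\sum_i\mu_i^j$ for every $v$, so the means can be recovered from $k$ moments by Newton's identities, as in \cite{HMLM}. Projecting such a mixture to a single line discards this information.
\end{Rem}

\subsection{Proof Overview}

An increase of the variance can be imitated, to first order, by moving the means. A residue calculation shows that $2k-1-D$ moments can be imitated if the numbers $\cP(\mu_m)^2$ are the values at $\mu_m$ of a polynomial of degree $D$. Interpolation always allows $D=k-1$. Chebyshev points with both endpoints doubled allow $D=4$, and the implicit function theorem turns this into an exact match of $2k-5$ moments.

For the upper bound, suppose that a discrete measure imitates a Gaussian mixture one moment further. We lower the variance of the mixture and let the discrete measure follow, keeping only its two leftmost and two rightmost weights fixed. An inequality for real-rooted polynomials shows that the discrepancy in the top moment is monotone along the way. At variance zero, a count of sign changes gives a contradiction. Each end saves two moments, which accounts for $2k-4$. An induction over clusters of means then makes the statement quantitative.

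\section{The Method of Moments}

For $y\in\R^k$ and $t\geq0$ let $\nu_{y,t}=\sum_j\cN(y_j,t)$. This measure has mass $k$, and $\nu_{y,0}$ is a sum of unit point masses. We write $\nu(\phi)=\int\phi\,d\nu$. For real $t$ and a polynomial $\phi$, put $T_t\phi=\sum_{i\geq0}(t/2)^i\phi^{(2i)}/i!$. Then $T_sT_t=T_{s+t}$, and
\begin{equation}
\label{heat}
\nu_{y,t}(\phi)=\sum_jT_t\phi(y_j),\qquad\frac{\partial}{\partial t}\nu_{y,t}(\phi)=\frac12\nu_{y,t}(\phi'').
\end{equation}
Given $x,y\in\R^k$ and $\tau\geq0$, we set
\[
L=\nu_{y,\tau}-\nu_{x,0},\qquad\|L\|_M=\max_{j\leq M}|L(z^j)|.
\]
Note that $L(1)=0$. If $\Gamma=\frac1k\nu_{x,v}$ and $\Gamma'=\frac1k\nu_{y,v+\tau}$, then
\begin{equation}
\label{deconv}
L(\phi)=k\,(\Gamma'-\Gamma)(T_{-v}\phi).
\end{equation}
So the first $M$ moments of $\Gamma$ and $\Gamma'$ agree exactly when $\|L\|_M=0$.

\begin{lemma}
\label{residue}
Let $Q$ have degree $p$ and simple roots. For every polynomial $q$ of degree at most $2p-2$,
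\[
\sum_{Q(\xi)=0}\frac1{Q'(\xi)^2}\Big(q'(\xi)-\frac{Q''(\xi)}{Q'(\xi)}\,q(\xi)\Big)=0.
\]
\end{lemma}

\begin{proof}
The left side is the sum of the residues of $q/Q^2$, which is $O(z^{-2})$ at infinity.
\end{proof}

\begin{Rem}
Take $Q=\prod_m(z-\mu_m)$, so that $|Q'(\mu_m)|=\cP(\mu_m)$. Suppose that $\cP(\mu_m)^2=R(\mu_m)$ for all $m$, where $\deg R=D$. The lemma with $q=R\phi'$ gives numbers $a_m$ with
\[
\sum_m\phi''(\mu_m)=\sum_ma_m\phi'(\mu_m)\qquad(\deg\phi\leq2k-1-D).
\]
By \eqref{heat}, the left side is the effect of changing the variance. The right side is the effect of moving the means.
\end{Rem}

\section{Chebyshev Points and the Hard Mixtures}

\begin{lemma}
\label{construct}
For every $k\geq2$ there are $x,y\in\R^k$ and $\tau>0$ with $\|L\|_{N_k-1}=0$ and $W(x,y)>0$. For $k\geq5$ we can also arrange that $W(x,y)>\sqrt\tau/3$, and that all gaps within $x$ and within $y$ are at least $2\sqrt\tau$.
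\end{lemma}

\begin{proof}
Let $k\geq5$ and $r=k-4$, so that $N_k-1=2r+3$. Define a polynomial $Q$ of degree $r+2$ by $Q(\cos\theta)=\sin\theta\,\sin((r+1)\theta)$. Its roots are
\[
\xi_j=\cos\frac{j\pi}{r+1}\qquad(0\leq j\leq r+1).
\]
We have $|Q'(\xi_j)|=r+1$ for the \emph{inner} indices $1\leq j\leq r$, and $|Q'(\xi_j)|=2(r+1)$ for the \emph{end} indices $j=0,r+1$.

Fix $u_0=1$ and $u_{r+1}=-1$. Our unknowns are $u_j$ for inner $j$, $\alpha_j$ for all $j$, and $\beta_j$ for the two ends. They define $k$ points $y$ and $k$ points $x$:
\[
\begin{array}{lll}
\text{inner } j: & y\text{ contains } u_j, & x\text{ contains } u_j+\tau\alpha_j,\\[2pt]
\text{end } j: & y\text{ contains } u_j\pm\sqrt\tau, & x\text{ contains } u_j+\tau\alpha_j\pm\sqrt{\beta_j\tau}.
\end{array}
\]
The square roots cancel in $L(\phi)$, which is a polynomial in $(u,\alpha,\beta,\tau)$ that vanishes at $\tau=0$. Hence $F(\phi)=L(\phi)/\tau$ is also a polynomial. At $\tau=0$ it equals
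\begin{equation}
\label{F}
\sum_{\text{inner}}\Big(\tfrac12\phi''(u_j)-\alpha_j\phi'(u_j)\Big)+\sum_{\text{end}}\Big((2-\beta_j)\phi''(u_j)-2\alpha_j\phi'(u_j)\Big).
\end{equation}
Consider the point
\[
u_j=\xi_j,\qquad\beta_j=\frac{15}8,\qquad\alpha_j=\frac{Q''(\xi_j)}{2Q'(\xi_j)}\ \text{(inner)},\qquad\alpha_j=\frac{Q''(\xi_j)}{16Q'(\xi_j)}\ \text{(end)}.
\]
There \eqref{F} is $(r+1)^2/2$ times the sum in Lemma \ref{residue} with $q=\phi'$. So it vanishes whenever $\deg\phi\leq2r+3$.

We claim that at this point the derivative of $(F(z),\dots,F(z^{2r+3}))$ with respect to $(u,\alpha,\beta)$ is onto. If not, there is a nonconstant $\phi$ of degree at most $2r+3$ for which all partial derivatives of \eqref{F} vanish.
\begin{itemize}
\item The $\alpha$-derivatives give $\phi'=QA$ with $\deg A\leq r$.
\item The $\beta$-derivatives give $A(\pm1)=0$.
\item At an inner point, $\phi''=Q'A$ and $\phi'''=Q''A+2Q'A'$. So the $u_j$-derivative is $\frac12\phi'''(\xi_j)-\alpha_j\phi''(\xi_j)=Q'(\xi_j)A'(\xi_j)$.
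\end{itemize}
Thus $A'$ has $r$ roots, so $A$ is constant, and then $A=0$. This contradiction proves the claim.

By the implicit function theorem, $\|L\|_{2r+3}=0$ has solutions for all small $\tau>0$, and they tend to the point above as $\tau\to0$. For small $\tau$ the shortest gaps are $2\sqrt\tau$ in $y$ and $2\min_j\sqrt{\beta_j\tau}$ in $x$. Moreover,
\[
W(x,y)\geq\max_ix_i-\max_iy_i=\big(\sqrt{15/8}-1+o(1)\big)\sqrt\tau>\sqrt\tau/3 .
\]

For $k\leq4$ we use symmetric configurations, whose odd moments vanish. For $k=2,3$ take $y=(-1,1)$ or $(-1,0,1)$, and $x=(1+k\tau/2)^{1/2}y$. For $k=4$ take $y=(\pm1,\pm2)$ and $x=(\pm\sqrt a,\pm\sqrt b)$. The map $(a,b)\mapsto(a+b,a^2+b^2)$ is invertible near $(1,4)$, so for small $\tau$ the second and fourth moments can be matched. In each case $W(x,y)>0$, because $\sum x_j^2=\sum y_j^2+k\tau$.
\end{proof}

\section{Real-Rooted Polynomials and the Outermost Means}

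We now show that no further moment can be matched. Our starting point is the pairing argument from Problem 1 of the 1971 International Mathematical Olympiad (see \cite{LL}). That problem asserts $\sum_i\prod_{j\neq i}(a_i-a_j)\geq0$ for three or five real numbers.

\begin{lemma}
\label{imo}
Let $q$ be monic with real roots $\zeta_1\leq\dots\leq\zeta_{2h-1}$, where $h\geq2$. For odd $i$ we have $q'(\zeta_i)\geq0$, strictly if $\zeta_i$ is simple. Also $q'(\zeta_1)+q'(\zeta_2)\geq0$, strictly if $\zeta_1<\zeta_2$. The same holds for the two largest roots.
\end{lemma}

\begin{proof}
For odd $i$, an even number of roots come after $\zeta_i$. Next,
\[
q'(\zeta_1)+q'(\zeta_2)=(\zeta_2-\zeta_1)\Big(\prod_{i\geq3}(\zeta_i-\zeta_1)-\prod_{i\geq3}(\zeta_i-\zeta_2)\Big).
\]
For the largest roots, apply this to $-q(-z)$.
\end{proof}

\begin{defn}
For $e\in\{0,1,2\}$ and $h\geq e+1$, let $\cF_e(h)$ be the set of positive measures supported on exactly $h+e$ real points, subject to two conditions. If $e\geq1$, the two leftmost atoms have mass $1$. If $e=2$, so do the two rightmost. We call these $2e$ atoms \emph{pinned}, and the other $h-e$ atoms \emph{free}.

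A measure $\rho$ \emph{dominates} $\nu$ at level $h$ if $\rho(z^j)=\nu(z^j)$ for $0\leq j<2h$ and $\rho(z^{2h})\geq\nu(z^{2h})$. For $\rho\in\cF_e(h)$ the level is understood to be $h$.
\end{defn}

Domination at one level implies domination at every lower level, and it is preserved by the reflection $z\mapsto-z$. The family $\cF_e(h)$ has $2h$ parameters, namely the positions of all atoms and the masses of the free ones. Call a polynomial $u$ \emph{stationary} at $\rho$ if the derivatives of $\rho(u)$ in these parameters all vanish. This means that $u'=0$ at every atom and $u=0$ at every free atom.

\begin{lemma}
\label{stat}
Let $\rho\in\cF_e(h)$ with $e\geq1$. No nonzero polynomial of degree less than $2h$ is stationary at $\rho$. There is a monic stationary $u$ of degree $2h$, and it satisfies $\rho(u'')>0$.
\end{lemma}

\begin{proof}
If $u$ is stationary, Rolle's theorem gives a root of $u'$ between any two consecutive free atoms. Together with the atoms, this makes $(h+e)+(h-e-1)=2h-1$ distinct roots. If $\deg u<2h$, then $u$ is constant, and it is zero because there is a free atom.

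Stationarity consists of $2h$ linear conditions, so there is a monic solution of degree $2h$. The roots of $u'$ are then exactly those listed. In increasing order, the pinned atoms are the first two roots (and the last two if $e=2$), and the free atoms are in odd positions. Since the pinned masses are equal, Lemma \ref{imo} gives $\rho(u'')>0$.
\end{proof}

At variance zero we use the classical method of sign changes \cite{KS}.

\begin{lemma}
\label{zero}
If $\rho\in\cF_e(h)$ dominates $\nu_{y,0}$, then $\rho=\nu_{y,0}$.
\end{lemma}

\begin{proof}
Let $H(z)=(\nu_{y,0}-\rho)((-\infty,z])$. Both measures have mass $k$, so $H$ has compact support. List the atoms of $\rho$, omitting the second if $e\geq1$ and also the second last if $e=2$. This leaves $a_1<\dots<a_h$. We have $H\geq0$ to the left of $a_1$ and $H\leq0$ to the right of $a_h$.

On $(a_i,a_{i+1})$, a positive value of $H$ is never followed by a negative one. Indeed, if the interval contains no atom of $\rho$, then $H$ is nondecreasing there. Otherwise it contains exactly one omitted atom. In that case $H$ takes integer values on the interval and can decrease by at most $1$.

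So there is $b_i\in[a_i,a_{i+1}]$ with $H\leq0$ on $(a_i,b_i)$ and $H\geq0$ on $(b_i,a_{i+1})$. Let $u'=\prod_{i\leq h}(z-a_i)\prod_{i<h}(z-b_i)$. Then $Hu'\leq0$ everywhere, while domination gives
\[
\int Hu'\,dz=(\rho-\nu_{y,0})(u)\geq0.
\]
Hence $H=0$ almost everywhere.
\end{proof}

\begin{lemma}
\label{flow}
Let $h+e\leq k$, $y\in\R^k$ and $\tau>0$. No member of $\cF_e(h)$ dominates $\nu_{y,\tau}$.
\end{lemma}

\begin{proof}
If $e=0$, let $\Pi$ be the monic polynomial whose roots are the atoms of $\rho$. Then $\rho(\Pi^2)=0<\nu_{y,\tau}(\Pi^2)$, so $\rho$ does not dominate. For $e\geq1$ we argue by induction on the number $h+e$ of atoms.

\smallskip
\emph{Step 1: following the variance.} Suppose that $\rho\in\cF_e(h)$ dominates $\nu_{y,s}$ for some $s\geq0$. By Lemma \ref{stat}, the map from the $2h$ parameters to the moments of orders $0,\dots,2h-1$ has an invertible derivative at $\rho$. So for $(y',t)$ near $(y,s)$ there is a unique $\rho_{y',t}\in\cF_e(h)$ near $\rho$ that shares these moments with $\nu_{y',t}$, and it depends smoothly on $(y',t)$. Let $u$ be the monic stationary polynomial at $\rho$, and put
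\[
\eta(y',t)=(\rho_{y',t}-\nu_{y',t})(z^{2h})=(\rho_{y',t}-\nu_{y',t})(u).
\]
Then $\eta(y,s)\geq0$. By stationarity, \eqref{heat} and Lemma \ref{stat},
\begin{equation}
\label{mono}
\frac{\partial\eta}{\partial t}(y,s)=-\frac12\nu_{y,s}(u'')=-\frac12\rho(u'')<0.
\end{equation}
If $s>0$, it follows that $\eta(y,t)>0$ for $t$ slightly below $s$. This strict inequality survives a small change of $y$.

Suppose now that the lemma fails. By what we have just shown, we may assume that the coordinates of $y$ are distinct. Let $t_0$ be the infimum of those $t>0$ for which some member of $\cF_e(h)$ dominates $\nu_{y,t}$. Choose such times $t_l\to t_0$ and dominating measures $\rho_l$. Passing to a subsequence, the masses converge and the positions converge in $[-\infty,\infty]$. The second moments are bounded, so the pinned atoms stay bounded.

\smallskip
\emph{Step 2: the sequence must degenerate.} Suppose that all positions stay bounded and the limit $\rho^*$ has $h+e$ atoms. Then $\rho^*$ lies in $\cF_e(h)$ and dominates $\nu_{y,t_0}$. If $t_0>0$, Step 1 contradicts the definition of $t_0$. If $t_0=0$, then $\rho^*=\nu_{y,0}$ by Lemma \ref{zero}. Apply Step 1 at $\rho^*$. We have $\eta(y,0)=0$, and $\rho_l=\rho_{y,t_l}$ for large $l$ by uniqueness. Now \eqref{mono} gives $\eta(y,t_l)<0$, contrary to domination.

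\smallskip
\emph{Step 3: it cannot degenerate.} In each remaining case we find a measure $\rho^*$ that dominates $\nu_{y,t_0}$ and lies, up to reflection, in some $\cF_{e'}(h')$ with $h'+e'<h+e$. If $t_0>0$, this contradicts the induction hypothesis. If $t_0=0$, it contradicts Lemma \ref{zero}, since $\nu_{y,0}$ has $k$ atoms and $\rho^*$ has fewer.

First suppose that the positions stay bounded and the limit $\rho^*$ has fewer than $h+e$ atoms. It dominates at level $h$. If it has $h'\leq h$ atoms, it lies in $\cF_0(h')$. Otherwise $e=2$ and it has $h+1$ atoms. Then either one free mass has vanished and the other atoms stay distinct, or no mass has vanished and exactly two neighbours have merged. Since $h+2\geq5$, one merger cannot affect both pinned pairs. So $\rho^*$ or its reflection lies in $\cF_1(h)$.

Finally, suppose that some position is unbounded. Then $e=1$, the positions are bounded below, and the last one tends to $+\infty$. As $\rho_l(z^{2h-1})$ is bounded, so is $\rho_l(|z|^{2h-1})$. The escaping atoms therefore contribute $o(1)$ to the moments of order at most $2h-2$. The other atoms converge to a measure $\rho^*$ with at most $h$ atoms, which dominates $\nu_{y,t_0}$ at level $h-1$. If it has $h'\leq h-1$ atoms, it lies in $\cF_0(h')$. If it has $h$ atoms, then the first two have mass $1$. Its total mass is $k\geq3$, so $h\geq3$ and $\rho^*\in\cF_1(h-1)$.
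\end{proof}

From now on we write $N_k=2(k-e_k)$. Thus $e_k=0$ for $k\leq2$, $e_k=1$ for $k=3,4$, and $e_k=2$ for $k\geq5$.

\begin{lemma}
\label{sign}
Let $k\geq1$ and $\tau>0$. If $\|L\|_{N_k-1}=0$, then $L(z^{N_k})>0$.
\end{lemma}

\begin{proof}
Otherwise $\nu_{x,0}$ dominates $\nu_{y,\tau}$ at level $h=k-e_k$. If the $x_j$ are distinct, then $\nu_{x,0}\in\cF_{e_k}(h)$. If they take $h'\leq h$ values, then $\nu_{x,0}\in\cF_0(h')$. In the remaining case $k\geq5$ and exactly two of them coincide, so $\nu_{x,0}$ or its reflection lies in $\cF_1(h)$. Each case contradicts Lemma \ref{flow}.
\end{proof}

\section{Perturbation of the Moments}

Samples give the moments only approximately, so we need a quantitative form of Lemma \ref{sign}. We keep track of the sign of the top moment, because the induction uses it. With $N=N_k$, put
\[
\Delta=W(x,y)+\sqrt\tau,\qquad\cE(L)=\|L\|_{N-1}+\max\big(L(z^N),0\big).
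\]
Note that $N_k$ is even, nondecreasing in $k$, and at least $k+1$.

\begin{lemma}
\label{stable}
For all $k,M\geq1$ and $B>0$ there is $C=C(k,M,B)$ such that
\begin{equation}
\label{stab}
\Delta^N+\|L\|_M\leq C\,\cE(L)
\end{equation}
whenever all $|x_j|$, $|y_j|$ and $\sqrt\tau$ are at most $B$.
\end{lemma}

\begin{proof}
A bounded translation changes $\|L\|_M$ and $\cE(L)$ by bounded factors. So we may assume that $x$ and $y$ are in increasing order and that $x_1=0$. For $k=1$ we then have $L(z)=y_1$ and $L(z^2)=y_1^2+\tau$, and \eqref{stab} is immediate. We proceed by induction on $k$.

Let $L_s$ correspond to $(sx,sy,s^2\tau)$, so that $L_s(z^j)=s^jL(z^j)$. For bounded $s>0$ we have $s^N\cE(L)\leq C\cE(L_s)$. The moments of $L_s$ of order below $N$ are trivially at most $\cE(L_s)$. Hence \eqref{stab} for $L$ implies \eqref{stab} for $L_s$, and we may assume that $\max_j(|x_j|,|y_j|,\sqrt\tau)=1$.

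Suppose that $\cE(L)/(\Delta^N+\|L\|_M)\to0$ along a sequence of such triples $(x,y,\tau)$. All limits below are taken along this sequence, and we pass to subsequences freely. The triples converge to one with $\cE=0$. Its variance is zero by Lemma \ref{sign}. Since $N-1\geq k$, Newton's identities show that $x$ and $y$ have the same limit $x^*$. By our normalization, $x^*$ takes $J\geq2$ distinct values $p_1<\dots<p_J$. Let $m_i<k$ be their multiplicities, and put $n_i=N_{m_i}$.

\smallskip
\emph{Step 1: a limiting functional.} Split $L=\sum_iL_i$ according to the limits of the points, and set
\[
\lambda_{ij}=L_i\big((z-p_i)^j\big),\qquad\Lambda=\max_i\max_{j\leq n_i}|\lambda_{ij}|.
\]
Choose $s\to0$, $s>0$, that bounds $\sqrt\tau$ and the distance of every point from its limit. Centre the $i$-th cluster at $p_i$, dilate it by $1/s$, and apply the induction hypothesis. If $\Delta_i$ is the value of $\Delta$ for this cluster before dilation, we get for every fixed $j$
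\[
\Delta_i^{n_i}+s^{n_i-j}|\lambda_{ij}|\leq C\big(s\Lambda+\max(\lambda_{in_i},0)\big).
\]
Consequently
\[
\Delta_i^{n_i}=O(\Lambda),\qquad\lambda_{ij}=o(\Lambda)\ \text{ for } j>n_i,\qquad\lambda_{in_i}\geq-o(\Lambda).
\]
Since $\Delta\leq\max_i\Delta_i\to0$ and $n_i\leq N$, we obtain $\Delta^N+\|L\|_M=O(\Lambda)$. Hence $\Lambda>0$ and $\cE(L)=o(\Lambda)$.

Let $c_{ij}=\lim\lambda_{ij}/\Lambda$. These numbers are not all zero, and $c_{in_i}\geq0$. For every polynomial $\phi$ we have $L(\phi)/\Lambda\to\ell(\phi')$, where
\[
\ell(q)=\sum_i\sum_{j=1}^{n_i}\frac{c_{ij}}{j!}\,q^{(j-1)}(p_i).
\]
From $\cE(L)=o(\Lambda)$ we deduce
\begin{equation}
\label{ell}
\ell(z^a)=0\quad(0\leq a\leq N-2),\qquad\ell(z^{N-1})\leq0.
\end{equation}
Put $V=\prod_i(z-p_i)^{n_i}$, and define a polynomial $R\neq0$ by
\begin{equation}
\label{RV}
\frac RV=\sum_i\sum_{j=1}^{n_i}\frac{c_{ij}}{j\,(z-p_i)^j}=\sum_{a\geq0}\frac{\ell(z^a)}{z^{a+1}},
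\end{equation}
the last expansion being at infinity. Then $R(p_i)\geq0$ for all $i$, because $c_{in_i}\ge0$ and all exponents in $V$ are even. By \eqref{ell}, the degree of $R$ is at most
\[
K=\sum_in_i-N=2e_k-2\sum_ie_{m_i},
\]
and its coefficient of $z^K$ is at most $0$. These facts rule out $K\leq0$. So $K\in\{2,4\}$, and in particular $k\geq3$.

\smallskip
\emph{Step 2: the case where some $m_i=1$.} For that cluster $\lambda_{i2}=\tau+o(1)\lambda_{i1}$, so $\tau=O(\Lambda)$. Let $\kappa=\lim\tau/(2\Lambda)$.

In any cluster $i$, consider the power sums of the $x$-points and of the $y$-points, centred at $p_i$. Those of orders $1,\dots,m_i$ tend to zero. Their differences are $O(\Lambda)$, because $\tau=O(\Lambda)$. By Newton's identities, each higher power sum is a polynomial in these with no constant or linear term. The higher differences are therefore $o(\Lambda)$.

Let $P=\prod_j(z-x_j^*)$. If $P$ divides $\phi'$, then the Taylor expansion of $\phi$ at $p_i$ has no terms of orders $1,\dots,m_i$. Thus $(\nu_{y,0}-\nu_{x,0})(\phi)=o(\Lambda)$, and \eqref{heat} gives
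\begin{equation}
\label{kappa}
\ell(q)=\kappa\sum_jq'(x_j^*)\qquad\text{whenever }P\mid q.
\end{equation}
If $\kappa=0$, then $\ell$ vanishes on multiples of $P$, and by \eqref{ell} on polynomials of degree less than $k$. This forces $\ell=0$, so in fact $\kappa>0$.

Call $x_3^*,\dots,x_{k-2}^*$ free if $k\geq5$, and call $x_3^*,\dots,x_k^*$ free if $k=3,4$. Let $q$ be $P$ times one factor $z-\frac12(x_j^*+x_{j+1}^*)$ for each pair of consecutive free points. Then $q$ is monic of degree $N-1$, and the free points are in odd positions among its roots. By Lemma \ref{imo}, each free point and each remaining outer pair contributes a nonnegative amount to $\sum_jq'(x_j^*)$. The contribution that contains a simple root of $P$ is positive. So $\ell(q)>0$ by \eqref{kappa}, which contradicts \eqref{ell}.

\smallskip
\emph{Step 3: the case where all $m_i\geq2$.} If $m_i=2$, then $L_i$ is the difference of two measures of mass $2$, each symmetric about its own mean. The moments $A_j$ of such a measure about $p_i$ satisfy $A_3=\frac32A_1A_2-\frac12A_1^3$. Since $A_1,A_2\to0$, we get $c_{i3}=0$. Put $V_i=V/(z-p_i)^4$. By \eqref{RV}, the derivative of $R/V_i$ vanishes at $p_i$, that is,
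\begin{equation}
\label{pair}
R'(p_i)=R(p_i)\,V_i'(p_i)/V_i(p_i)\qquad\text{if }m_i=2.
\end{equation}

If $K=2$, then at most one $m_i$ exceeds $2$. After a reflection we may assume that $m_1=2$, and we put $G=(z-p_1)^2(z-p_2)$. If $K=4$, then $k\geq5$ and every $m_i$ equals $2$. So $J\geq3$, and we put $G=(z-p_1)^2(z-p_2)(z-p_J)^2$. In both cases $\deg G=K+1$. The residues of $R/G$ therefore add up to the coefficient of $z^K$ in $R$, which is at most $0$.

The residue at $p_2$ is a positive multiple of $R(p_2)$. With $G_1=G/(z-p_1)^2$, \eqref{pair} shows that the residue at $p_1$ is
\[
\frac{R(p_1)}{G_1(p_1)}\Big(\frac{V_1'(p_1)}{V_1(p_1)}-\frac{G_1'(p_1)}{G_1(p_1)}\Big).
\]
Here $G_1(p_1)<0$. The bracket is negative too, since $V_1/G_1$ is a nonconstant polynomial whose roots lie to the right of $p_1$. So this residue is a positive multiple of $R(p_1)$. When $K=4$, the same calculation at $p_J$ has both signs reversed, and gives a positive multiple of $R(p_J)$.

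All $R(p_i)$ are nonnegative, so $R$ vanishes at every root of $G$. By \eqref{pair}, $R'$ vanishes at the double roots. Hence $G$ divides $R$, which is impossible because $R\neq0$ and $\deg R<\deg G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
For (a), take the triple of Lemma \ref{construct} and use $\frac1k\nu_{sx,1}$ and $\frac1k\nu_{sy,1+s^2\tau}$ with $s$ small. For (b), assume that $v'=v+\tau$ with $\tau\geq0$. By \eqref{deconv}, $\|L\|_N\leq C\max_{j\leq N}|M_j(\Gamma)-M_j(\Gamma')|$. Now apply Lemma \ref{stable}.
\end{proof}

\section{From Moments to Samples}

The tools in this section are standard. The first lemma is the moment-matching bound of \cite{HP,WY}. The second lemma and the packing of directions follow \cite{Bui}. The projection argument and the two-stage reduction to a subspace follow \cite{DWYZ}.

\begin{lemma}
\label{KL}
Let $A,A'$ be centred subgaussian random variables with the same first $S-1$ moments, and let $Z\sim\cN(0,1)$ be independent of them. For small $s$, the Kullback--Leibler divergence between the laws of $sA+Z$ and $sA'+Z$ is at most $Cs^{2S}$, where $C$ depends on $A,A'$ and $S$.
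\end{lemma}

\begin{proof}
Let $f,g$ be the two densities and $\varphi$ the standard normal density. Expanding $f/\varphi$ and $g/\varphi$ in Hermite polynomials gives
\[
\int\frac{(f-g)^2}{\varphi}=\sum_{j\geq S}\frac{s^{2j}\,(\E A^j-\E A'^j)^2}{j!}\leq Cs^{2S},
\]
since the $j$-th moments are at most $C^j\sqrt{j!}$. By Jensen's inequality $g\geq\varphi\exp(-s^2\E A'^2/2)$. The divergence is at most $\int(f-g)^2/g$, and the lemma follows.
\end{proof}

For a unit vector $\theta$, let $\Gamma_\theta$ be the law of $\langle\theta,X\rangle$ when $X\sim\Gamma$. If $\Gamma\in\cU_{k,d}$, then $\Gamma_\theta\in\cU_{k,1}$.

\begin{lemma}
\label{fit}
Let $0<\gamma\leq1$ and $N=N_k$. From $C\gamma^{-2}(d+\log(1/\delta))$ samples of $\Gamma\in\cU_{k,d}$ we can find $\hat\Gamma\in\cU_{k,d}$ such that, with probability at least $1-\delta$,
\begin{equation}
\label{dir}
|M_j(\hat\Gamma_\theta)-M_j(\Gamma_\theta)|\leq\gamma\qquad\text{for all } j\leq N\text{ and }|\theta|=1.
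\end{equation}
In that event $W(\mu,\hat\mu)+\|\Sigma-\hat\Sigma\|^{1/2}\leq C\gamma^{1/N}$.
\end{lemma}

\begin{proof}
Take a net of the unit sphere with geodesic radius $1/(2N)$ and at most $C^d$ points. By Bernstein's inequality on great circles, the maximum modulus on the sphere of a polynomial of degree at most $N$ is at most twice its maximum modulus on the net.

The variables $\langle\theta,X\rangle^j$ with $j\le N$ have variance at most $C$. So medians of block averages estimate all the $M_j(\Gamma_\theta)$ on the net to within $\gamma/8$, with probability $1-\delta$. Let $\hat\Gamma$ be the first member of a fixed dense sequence in $\cU_{k,d}$ that fits these estimates to within $\gamma/4$. Such a member exists on this event, and it satisfies \eqref{dir}.

Apply Theorem \ref{moments}(b) in every direction. This bounds $\|\Sigma-\hat\Sigma\|$, and it bounds the distance $W$ between the projected means. The $k^2$ vectors $\mu_i-\hat\mu_j$ span a space of dimension at most $2k$. With positive probability, a random unit vector $\theta$ of that space satisfies $|\langle\theta,\mu_i-\hat\mu_j\rangle|\geq c|\mu_i-\hat\mu_j|$ for all $i,j$. Such a direction gives the bound on $W(\mu,\hat\mu)$.
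\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound is Lemma \ref{fit} with $d=1$ and $\gamma=c\epsilon^{N_k}$.

For the lower bound, fix the triple of Lemma \ref{construct}, translated so that $\sum x_j=\sum y_j=0$. For small $s$, the mixtures
\begin{equation}
\label{hard}
\Gamma=\frac1k\sum_j\cN(sx_j,1),\qquad\Gamma'=\frac1k\sum_j\cN(sy_j,1+s^2\tau)
\end{equation}
lie in $\cU_{k,1}$. Their divergence is at most $Cs^{2N_k}$ by Lemma \ref{KL}. Take $s=2\epsilon/W(x,y)$. An estimator that finds the means to within $\epsilon$ then gives a test between $\Gamma$ and $\Gamma'$ with both errors at most $\delta$. The two errors of any test on $n$ samples add up to at least $\frac12\exp(-n\,\mathrm{KL}(\Gamma\|\Gamma'))$ \cite[Chapter 2]{Ts}. Hence $n\geq cs^{-2N_k}\log(1/(4\delta))$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use \eqref{hard} with $s=\epsilon/\sqrt\tau$. The first two moments agree. By Lemma \ref{construct}, all gaps are at least $2\epsilon$, and $W(sx,sy)>\epsilon/3$. The same testing argument applies.
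\end{proof}

\begin{proof}[Proof of Theorem \ref{highd}]
Write $S=S_k$ and $N=N_k$. A symmetric configuration matches three Gaussian moments, so $S\geq4$. Lemma \ref{sign} with $y=0$ and $\tau=1$ gives $S\leq N$. For even $j$, a uniform distribution on $k$ points has $M_{2j}\leq kM_j^2$. For $\cN(0,1)$, on the other hand,
\[
\frac{M_{2j}}{M_j^2}=\prod_{i=1}^{j/2}\frac{j+2i-1}{2i-1}>2^{j/2}.
\]
Taking $j=2\lceil\log_2k\rceil$ gives $S\leq4\lceil\log_2k\rceil$.

\smallskip
\emph{Lower bound.} Appending independent standard normal coordinates to \eqref{hard} gives the first term. Since $S\leq N$, it remains to prove the second term for $d$ larger than an absolute constant.

Choose $a_1,\dots,a_k$ whose uniform distribution matches $S-1$ moments of $\cN(0,1)$. Then $\max_j|a_j|\geq1$. Choose at least $\exp(cd)$ unit vectors with pairwise inner products at most $1/2$ in modulus. For each such $\theta$, and with $s=3\epsilon$, consider
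\[
\frac1k\sum_j\cN\big(sa_j\theta,\;I-s^2\theta\theta^{\top}\big).
\]
The lists of means are at distance at least $s\sqrt3/2>2\epsilon$ from one another. Each mixture differs from $\cN(0,I)$ only in its $\theta$-coordinate. After dividing that coordinate by $\sqrt{1-s^2}$, Lemma \ref{KL} with $A'\sim\cN(0,1)$ bounds its divergence from $\cN(0,I)$ by $Cs^{2S}$. By Fano's inequality, the error in identifying $\theta$ is at least $1-(Cns^{2S}+\log2)/(cd)$. So $n\geq cd\epsilon^{-2S}$.

\smallskip
\emph{Upper bound.} Apply Lemma \ref{fit} with $\gamma=c\epsilon^S$, and let $H$ be the span of the means of $\hat\Gamma$. For a unit vector $\theta\perp H$ we have
\[
\hat\Gamma_\theta=\cN(0,\hat v),\qquad\Gamma_\theta=\frac1k\sum_j\cN(b_j,v),\qquad b_j=\langle\theta,\mu_j\rangle.
\]
Let $g_i(t)=(T_tz^i)(0)$, a polynomial in $t$ that gives the $i$-th moment of $\cN(0,t)$ when $t\geq0$. Testing \eqref{dir} against $T_{-v}z^i$ yields
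\[
\Big|\frac1k\sum_jb_j^i-g_i(\hat v-v)\Big|\leq C\gamma\qquad(i\leq S).
\]
Put $\sigma^2=\frac1k\sum_jb_j^2\leq1$. The case $i=2$ allows us to replace $\hat v-v$ by $\sigma^2$, at the cost of enlarging $C$. By the definition of $S$, homogeneity, and compactness of the sphere in $\R^k$, the left side is then at least $c\sigma^i\geq c\sigma^S$ for some $i\leq S$. Thus $\sigma\leq C\gamma^{1/S}$. If the constant in $\gamma$ is small enough, every $\mu_j$ lies within $\epsilon/8$ of $H$.

Now project fresh samples onto $H$, which has dimension at most $k$. By Lemma \ref{fit}, $C\epsilon^{-2N}\log(1/\delta)$ of them determine the projected means to within $\epsilon/8$. The resulting points $\tilde\mu_j$ lie in the unit ball and satisfy $W(\mu,\tilde\mu)\leq\epsilon/4$. Subtracting $\frac1k\sum_j\tilde\mu_j\tilde\mu_j^{\top}$ from the second moment matrix of $\hat\Gamma$ estimates $\Sigma$ to within $\gamma+\epsilon/2<\epsilon$.

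We run each stage with failure probability $\delta/2$. The total number of samples is
\[
C\big(d+\log(1/\delta)\big)\epsilon^{-2S}+C\epsilon^{-2N}\log(1/\delta),
\]
which has the stated order because $S\leq N$.
\end{proof}

\noindent\textbf{Description of the algorithm.} On the line, estimate the first $N_k$ moments by medians of block averages, and return a uniform mixture with a common variance that fits them. In higher dimension, a coarse fit first locates a subspace close to the means. A finer fit inside that subspace then finds the means, and the second moments give the covariance.

\end{document}
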